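# On the optimal uniform accuracy of surrogate models for high-dimensional computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A surrogate model is to be built from $n$ noiseless evaluations of a function on $\mathbb R^d$ which satisfies a $(p,C)$-smooth generalized hierarchical interaction model of order $d^*<d$, where $p\ge1$. We show that the optimal error in the supremum norm is $n^{-p/D+o(1)}$, where

$$D=\max\Big\{d^*+\frac{d-d^*}{p},\ \frac{d+d^*-1}{2}\Big\}.$$

Only the case $d=3$, $d^*=1$, $p>3$ is left open. The rate is attained by minimizing the empirical maximal deviation on a random design, and no sequential design improves the exponent. The same rate is optimal for extreme quantiles. With Gaussian noise the optimal uniform rate is $n^{-p/(2p+D)+o(1)}$. The upper bounds rest on a reproducing formula for hierarchical models, which is derived from an identity in the group ring of a free nilpotent group.

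*AMS classification:* Primary 62G05; secondary 62G20, 41A63.

*Key words and phrases:* Computer experiments, curse of dimensionality, extreme quantiles, hierarchical interaction models, minimax rate of convergence, supremum norm, surrogate models.

## 1 Introduction

A simulation code computes a function $m:\mathbb R^d\to\mathbb R$. When each run is expensive, one evaluates $m$ at $n$ points, fits a surrogate $m_n$, and performs all further calculations with $m_n$. In reliability analysis the input is a random variable $X$, and the calculations concern the largest values of $m(X)$. An error on a small set of inputs can then be decisive, so one wants to bound the supremum norm of $m_n-m$. For quantile estimates based on surrogates, see Enss et al. (2016) and Kohler and Krzyżak (2016).

If $m$ is only known to have smoothness $p$, the rate for noiseless data is $n^{-p/d}$ up to logarithmic factors (cf. Kohler and Krzyżak (2013), Kohler (2014) and Bauer et al. (2017)). To obtain better rates for large $d$, Kohler and Krzyżak (2017) introduced the following model of a system assembled from modules with few inputs.

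**Definition 1.** Let $1\le d^*\le d$. The **generalized hierarchical interaction models of order $d^*$** are defined by recursion on their level.

**a)** The models of level $0$ are the functions $x\mapsto g(a_1^Tx,\dots,a_{d^*}^Tx)$ with $g:\mathbb R^{d^*}\to\mathbb R$ and $a_1,\dots,a_{d^*}\in\mathbb R^d$.

**b)** The models of level $l+1$ are the finite sums $\sum_i g_i(f_{1,i}(x),\dots,f_{d^*,i}(x))$, where $g_i:\mathbb R^{d^*}\to\mathbb R$ and the $f_{j,i}$ are models of level $l$.

Minimax statements require bounds on the ingredients.

**Definition 2.** Let $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$.

**a)** A function is **$(p,C)$-smooth** if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $s$ and constant $C$.

**b)** The class $\mathcal H=\mathcal H(d,d^*,l,K,p,C)$ consists of the models of order $d^*$ and level $l$ in which every sum has at most $K$ terms, $\|a_j\|\le C$, and all functions $g,g_i$ are $(p,C)$-smooth with partial derivatives of orders $0,\dots,k$ bounded by $C$.

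For noisy data, the squared $L_2$ error in such models converges at the rate $n^{-2p/(2p+d^*)}$ up to logarithmic factors. See Kohler and Krzyżak (2017), Bauer and Kohler (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021).

For noiseless data, Bauer, Heimrich, Kohler and Krzyżak (2016) proposed minimizing the maximal deviation on the sample. For $p\le1$ they proved, again up to logarithmic factors, an error bound $n^{-p/(p+d^*)}$ outside a set of inputs whose probability is of the same order. This leaves open how large the error is on the exceptional set, and whether $d$ can be replaced by $d^*$ in the noiseless rate $n^{-p/d}$.

Much less is known about uniform errors. Cohen et al. (2012) and Doerr and Mayer (2019) treat a single ridge function. Grohs and Voigtlaender (2024) use hidden bumps to prove slow sampling rates for functions that are well approximated by neural networks.

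The closest earlier work is by Juditsky, Lepski and Tsybakov (2009). They study one composition $f\circ G$, with real-valued $G$, in white noise. Their lower bounds hold for all smoothness indices, and their matching upper bounds hold for indices at most two. They also note that the uniform rate for $f(\varphi_1(x^{(1)})+\varphi_2(x^{(2)}))$ is no better than that of dimension $1+1/p$.

In this paper we determine the optimal exponent for arbitrary level and smoothness $p\ge1$. It is governed by

$$D=\max\Big\{d^*+\frac{d-d^*}{p},\ \frac{d+d^*-1}{2}\Big\}.\tag{1}$$

The least maximal deviation estimate has uniform error $O(n^{-p/D+\epsilon})$ for every $\epsilon>0$, and no procedure does better than order $n^{-p/D}$. For $p=1$ we have $D=d$, so the structure does not improve the exponent. As $p$ grows, $D$ decreases. If $d-d^*\ge2$, it stops decreasing at $p=2(d-d^*)/(d-d^*-1)$. For example, $d=9$, $d^*=2$ and $p\ge7/3$ give $D=5$.

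The main difficulty is the upper bound. The summands of a model may cancel almost everywhere and leave a narrow peak. We show that a peak of height $w^p$ nevertheless occupies a volume of at least $w^{D+o(1)}$.

For sums of ridge functions, cancellation is classically handled by a product of commuting difference operators (cf. Pinkus (2015)). Here the level sets are curved, and translations along them do not commute. At small scales they approximately generate a nilpotent group, an idea familiar from Rothschild and Stein (1976). We replace the product of differences by an identity in the corresponding group ring, and apply it at several scales to deal with critical points of the inner functions.

We write $\|x\|$ and $\|x\|_\infty$ for the Euclidean and maximum norms, $x^{(j)}$ for the components of $x$, and $\lambda$ for Lebesgue measure. We put $\|f\|_{\infty,A}=\sup_{x\in A}|f(x)|$. The Jacobian matrix of $P$ is $P'$, and $\partial_v=\sum_jv^{(j)}\partial/\partial x^{(j)}$. The set of differences of two elements of $\mathcal H$ is $\mathcal H-\mathcal H$. Throughout we assume

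$$1\le d^*<d,\qquad p\ge1,\qquad\text{and}\quad p\le3\ \text{ if }(d,d^*)=(3,1).\tag{2}$$

Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 treats noisy data. The theorems are proved in Section 5.

## 2 Least maximal deviation estimates

### 2.1 Definition of the estimates

Let $B$ be a compact cube containing $[0,1]^d$ in its interior. The design points $X_1,\dots,X_n$ are independent and have a common density which is at least $c_0>0$ on $B$. Any nondegenerate normal distribution will do.

Let $\mathcal F_n$ be a finite set of functions whose Hausdorff distance from $\mathcal H$, with respect to $\|\cdot\|_{\infty,B}$, is at most $\delta_n$. By the Arzelà–Ascoli theorem such a set exists for every $\delta_n>0$. Following Bauer, Heimrich, Kohler and Krzyżak (2016), we put

$$m_n=\arg\min_{f\in\mathcal F_n}\ \max_{i:\,X_i\in B}|f(X_i)-m(X_i)|.\tag{3}$$

### 2.2 Error bounds

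**Theorem 1.** *Assume (2) and let $\epsilon>0$. There is a constant $c_1$ such that, on an event whose probability tends to one, all $f,g\in\mathcal H$ satisfy*

$$\|f-g\|_{\infty,[0,1]^d}\le c_1\Big(\max_{i:\,X_i\in B}|f(X_i)-g(X_i)|+n^{-p/D+\epsilon}\Big).\tag{4}$$

*On the same event, the estimate (3) satisfies*

$$\|m_n-m\|_{\infty,[0,1]^d}\le(2c_1+1)\,\delta_n+c_1n^{-p/D+\epsilon}\qquad\text{for all }m\in\mathcal H.\tag{5}$$

**Remark 1.** The event does not depend on $m$, so there are also deterministic designs with these properties. The constant depends only on $\epsilon$, $B$, $c_0$ and the parameters of $\mathcal H$. We make no claim about its size or about the cost of computing (3).

**Remark 2.** A uniform random design on $[0,1]^d$ itself would not suffice. A smooth function of $x^{(1)}+\dots+x^{(d)}$ can have height of order $w^p$ at the origin and vanish on the cube outside a set of volume $w^d$.

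### 2.3 Quantile estimation

Let $X$ be any $[0,1]^d$-valued random variable, and put $q_{f,\alpha}=\inf\{y:\mathbf P_X(f\le y)\ge\alpha\}$. Computing $q_{m_n,\alpha}$ requires no further evaluation of $m$.

**Corollary 1.** *Let $\delta_n\le n^{-p/D}$. On the event of Theorem 1, for every $m\in\mathcal H$ and every distribution of $X$,*

$$\sup_{0<\alpha<1}|q_{m_n,\alpha}-q_{m,\alpha}|\le(3c_1+1)\,n^{-p/D+\epsilon}.$$

**Proof.** If $m-\delta\le m_n\le m+\delta$ on $[0,1]^d$, the same inequalities hold for all quantiles. Apply (5). □

## 3 Optimality of the rates

A *sequential procedure* chooses $n$ points of $\mathbb R^d$ one after another. Each point, and the final output, may depend measurably on the earlier observations and on an independent random seed.

**Theorem 2.** *Let $l\ge2$, $K\ge2^d$, and let $C$ be sufficiently large in terms of $d$ and $p$. There is $c_2>0$ such that the following holds for all large $n$.*

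**a)** *Every estimate $m_n$ produced by a sequential procedure satisfies*

$$\sup_{m\in\mathcal H}\mathbf P\big\{\|m_n-m\|_{\infty,[0,1]^d}\ge c_2n^{-p/D}\big\}\ge\tfrac14.$$

**b)** *Let $X$ be uniform on $[0,1]^d$ and let $1-c_2/n\le\alpha<1$. Every estimate $\hat q_n$ produced by a sequential procedure satisfies*

$$\sup_{m\in\mathcal H}\mathbf P\big\{|\hat q_n-q_{m,\alpha}|\ge c_2n^{-p/D}\big\}\ge\tfrac14.$$

**Remark 3.** Since $D\ge d/2$, any error bound for these models with a positive exponent independent of $d$ must allow an exceptional set.

**Remark 4.** Theorems 1 and 2 determine the exponent, but not factors of order $n^{o(1)}$. Theorem 2 also holds for $(d,d^*)=(3,1)$ and $p>3$. We have not proved a matching upper bound in that case.

## 4 Application to noisy data

Suppose now that we observe $Y_i=m(X_i)+\xi_i$, where the $\xi_i$ are independent standard normal errors.

**Theorem 3.** **a)** *Assume (2), let the design be as in Section 2.1 and independent of the errors, and let $\epsilon>0$. There are estimates $m_n$ with*

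$$\sup_{m\in\mathcal H}\mathbf P\big\{\|m_n-m\|_{\infty,[0,1]^d}>n^{-p/(2p+D)+\epsilon}\big\}\to0.$$

**b)** *For noisy observations, Theorem 2 a) holds with $n^{-p/(2p+D)}$ in place of $n^{-p/D}$.*

For $d=2$ and $d^*=1$ we have $D=1+1/p$. So the exponent in the lower bound of Juditsky, Lepski and Tsybakov (2009) quoted above is attained for every $p\ge1$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Put $e=d-d^*$ and $\gamma=\max\{1/p,(e-1)/(2e)\}$, so that $D=d^*+e\gamma$. Fix $L\in\mathbb N$. For small $w>0$ put

$$\eta=w^{1/L},\qquad r=w^\gamma,\qquad R=w^{1/p}.$$

Then $w\le r\le R$ and $w^D=w^{d^*}r^e$.

Constants denoted by $c$ or implied by $O(\cdot)$ may depend on the parameters of $\mathcal H$, on $B$, on $L$ and on the order of a derivative. They do not depend on $w$ or on the particular function or point. We always take $w$ sufficiently small. Since $p\ge1$, the elements of $\mathcal H$ are uniformly bounded and uniformly Lipschitz continuous on $\mathbb R^d$.

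A **block** is a function

$$f(x)=H\Big(\frac{P_1(x)}{\eta w_1},\dots,\frac{P_a(x)}{\eta w_a},\frac{x}{\eta R}\Big)$$

with the following properties:

- $1\le a=O(1)$, and the *scales* satisfy $w\le w_1\le\dots\le w_a\le R$.
- The $P_i:\mathbb R^d\to\mathbb R^{d^*}$ are polynomial maps with degrees and coefficients $O(1)$.
- $H$ is infinitely differentiable, and $H$ and each of its derivatives are $O(1)$ everywhere.

The **type** of the block is the list $(w_i,P_i)_{i\le a}$. Its **weight** is $w_1^p\cdots w_a^p/w_1^{a-1}$. The weight is at most $w$, because $w_i^p\le w\le w_1$. The block is **relevant** if its weight is at least $w^p$, that is, if

$$\prod_{i=2}^a\frac{w_1^{1/p}}{w_i}\le\frac{w_1}{w}.\tag{6}$$

Every factor on the left of (6) is at least one.

**Lemma 1.** *Let $1\le\Lambda=O(1)$. There are $J=O(1)$ and a set $\Theta$ of at most $w^{-O(1)}$ $J$-tuples of relevant types with the following property. For all $u\in\mathcal H-\mathcal H$ and $x_0\in B$,*

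$$u(x_0+x)=\sum_{j=1}^Jf_j(x)+O(w^p)\qquad(\|x\|\le\Lambda R),$$

*where the $f_j$ are blocks whose tuple of types belongs to $\Theta$.*

**Proof.** Call a block multiplied by its weight a *weighted block*. The following products are weighted blocks:

(i) the product of $j\ge1$ weighted blocks and a factor $H(x/(\eta R))$;

(ii) the product of $j\ge0$ weighted blocks and a factor $\ell^{p-j}H(P(x)/(\eta\ell))$, where $w\le\ell\le R$.

Here $j=O(1)$, and $H$ and $P$ obey the bounds above. To see this, merge the lists of scales, including $\ell$ in case (ii). If there are $a$ scales in total, the prefactor is the product of their $p$-th powers divided by a product of at most $a-1$ scales. It is therefore at most the new weight, and the quotient can be absorbed in $H$.

Put $\ell_i=R(w/R)^{i/L}$ for $0\le i\le L$, so that $\eta\ell_i\le\ell_{i+1}\le\ell_i$. Say that a function is *expandable* if, on $\|x\|\le\Lambda R$ and up to an error $O(w^p)$, it is the sum of a polynomial with degree and coefficients $O(1)$ and of $O(1)$ weighted blocks with scales among the $\ell_i$.

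The functions $a_j^T(x_0+x)$ are expandable, and so are sums of $O(1)$ expandable functions. We show that $g(f_1,\dots,f_{d^*})$ is expandable if the $f_j$ are expandable and $g$ is as in Definition 2 b).

Let $\varphi$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$. Let $g_\ell$ be the convolution of $g$ with $\ell^{-d^*}\varphi(\cdot/\ell)$. Then $g_\ell$ obeys the bounds of Definition 2 b) with a constant $O(1)$, and Taylor's formula gives

$$\partial^\alpha(g-g_\ell)=O(\ell^{p-|\alpha|})\quad(|\alpha|\le k),\qquad \partial^\alpha g_\ell=O(\ell^{p-|\alpha|})\quad(|\alpha|>k).\tag{7}$$

Write $(f_1,\dots,f_{d^*})=P+V+O(w^p)$, where $P$ collects the polynomials and $V$ the weighted blocks. Since $V=O(w)$,

$$g(f_1,\dots,f_{d^*})=\sum_{|\alpha|\le k}\frac{(\partial^\alpha g_w)(P)}{\alpha!}V^\alpha+O(w^p).$$

Insert $g_w=g_R+\sum_{i<L}(g_{\ell_{i+1}}-g_{\ell_i})$. By (7),

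$$\partial^\alpha(g_{\ell_{i+1}}-g_{\ell_i})(y)=\ell_i^{p-|\alpha|}H\big(y/(\eta\ell_i)\big)$$

with all derivatives of $H$ of size $O(1)$. These contributions are covered by (ii).

For $1\le|\alpha|\le k$, the derivatives of order $j$ of $(\partial^\alpha g_R)(P(x))$ are $O(R^{-j})$ on $\|x\|\le2\Lambda R$. After multiplication by a cutoff function, these contributions are covered by (i).

Finally, subtract from $g_R(P(x))$ its Taylor polynomial of degree $k$ at zero. By (7), the derivatives of order $j\ge0$ of the remainder are $O(R^{p-j})$ on the same ball. After a cutoff, the remainder is a weighted block with $a=1$, $w_1=R$ and $P_1=0$.

By induction on the level, $u(x_0+\cdot)$ is expandable. Discard the weighted blocks of weight less than $w^p$, and absorb the other weights in $H$. After a cutoff, the polynomial is a relevant block with $a=1$, $w_1=R$ and $P_1=0$. Add zero blocks to obtain a fixed number $J$. Rounding the coefficients of all $P_i$ to multiples of $w^{p+2}$ causes an error $O(w^p)$ and leaves $w^{-O(1)}$ possible tuples of types. □

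Put $\rho_0=\min\{r,\sqrt w\}$ and let $\rho_0\le\rho\le r$. A **$\rho$-chart** is a smooth map $\kappa$ from $\{\|x\|\le\rho\}$ to $\mathbb R^d$ with $\kappa(0)=0$ and $\kappa'(0)=I$, whose derivatives of order $j$ are $O(\rho^{1-j})$. By the inverse function theorem, $\kappa^{-1}$ exists on a ball of radius $c\rho$ and satisfies the same bounds.

**Lemma 2.** *For every relevant type there are a $\rho$-chart $\kappa$ and a set $V\subseteq\{\|v\|\le2\rho\}$ such that each block $f$ of this type satisfies*

$$\partial_v^j(f\circ\kappa^{-1})=O(\eta^{-j})\qquad(v\in V,\ j\ge1)\tag{8}$$

*on a ball of radius $c\rho$ around zero. The set $V$ is either* **long**, *meaning*

$$V=\{v:\ \|v\|\le\rho,\ \|P_i'(0)v\|\le w_i\text{ for }i=1,\dots,a\},$$

*or* **thick**, *meaning that for some subspace $E$ of dimension at least $e+1$,*

$$V=\{v+v':\ v\in E,\ \|v\|\le w/\rho,\ \|v'\|\le w\}.$$

*It is long if $\rho\le\sqrt w$.*

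**Proof.** For $\|v\|\le2\rho$ we have $\partial_v^j\kappa^{-1}=O(R)$. By the chain rule it suffices to arrange

$$\partial_v^j(P_i\circ\kappa^{-1})=O(w_i)\qquad(v\in V,\ j\ge1,\ i\le a).\tag{9}$$

If $w_1\ge\rho^2$, take the identity chart and the long set. The nonlinear part of $P_i$ contributes $O(\rho^2)$, so (9) holds. This covers $\rho\le\sqrt w$.

Now let $w_1<\rho^2$ and put $t=w_1/w\ge1$. By (6),

$$w_i\ge w_1^{1/p}/t\ge\rho/t\ge w/\rho\qquad(i\ge2).\tag{10}$$

After orthogonal changes of coordinates in $\mathbb R^d$ and $\mathbb R^{d^*}$, we have

$$P_1^{(\nu)}(x)=P_1^{(\nu)}(0)+\sigma_\nu x^{(\nu)}+Q_\nu(x)\qquad(\nu=1,\dots,d^*),$$

where $\sigma_1\ge\dots\ge\sigma_{d^*}\ge0$ and $Q_\nu$ has no constant or linear part. Let $q$ be the number of $\nu$ with $\sigma_\nu\ge\rho t$. Define

$$\kappa^{(\nu)}(x)=x^{(\nu)}+Q_\nu(x)/\sigma_\nu\quad(\nu\le q),\qquad\kappa^{(\nu)}(x)=x^{(\nu)}\quad(\nu>q).$$

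The derivatives of order $j$ of $\kappa-\mathrm{id}$ are $O(\rho^{1-j}/t)$. So $\kappa$ is a $\rho$-chart, and $\kappa^{-1}-\mathrm{id}=-(\kappa-\mathrm{id})\circ\kappa^{-1}$ satisfies the same bounds. For $\nu\le q$ we have

$$P_1^{(\nu)}(\kappa^{-1}(y))=P_1^{(\nu)}(0)+\sigma_\nu y^{(\nu)}.$$

*Case $q=d^*$.* Take the long set. Then (9) is immediate for $i=1$. For $i\ge2$, the nonlinear part of $P_i\circ\kappa^{-1}$ contributes $O(\rho/t+\rho^2)$. Since $\rho t\le\sigma_1=O(1)$, this is $O(\rho/t)$, and (10) gives (9).

*Case $q<d^*$.* Take the thick set, with $E$ spanned by the last $d-q$ coordinate vectors. Its elements satisfy $\|v\|\le2w/\rho\le2\rho$. The first $q$ components of $P_1$ contribute $O(w)$ to (9). The other components of $P_1\circ\kappa^{-1}$ have derivatives of order $j\ge1$ of size $O(\rho t\cdot\rho^{1-j})$, so they contribute $O(\rho t\|v\|)=O(w_1)$. For $i\ge2$, the left side of (9) is $O(\|v\|)$, which is $O(w_i)$ by (10). □

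Fix an integer $N\ge(p+2)L$. Let $F$ be the free group on $\phi_1,\dots,\phi_J$, with lower central series $F_1=F$, $F_{i+1}=[F_i,F]$. Put $G=F/F_N$. Let $\deg:G\to\mathbb Z$ be the homomorphism which sends every generator to $1$.

The next proof adapts the argument that monic polynomials over a Noetherian ring satisfy the Ore condition (cf. Resco, Small and Stafford (1982)).

**Lemma 3.** *There are a finite set $\Omega\subseteq G$ of elements of nonzero degree and integers $b_\omega$ such that*

$$1-\sum_{\omega\in\Omega}b_\omega\,\omega\ \in\ \bigcap_{j=1}^J\mathbb Z[G]\,(\phi_j-1)^N.$$

**Proof.** The kernel $G_0$ of $\deg$ is a subgroup of a finitely generated nilpotent group, hence polycyclic. By a theorem of Hall (1954), the integral group ring of a polycyclic group is left and right Noetherian. So $S=\mathbb Z[G_0]$ is left Noetherian.

For each $j$ we have $\mathbb Z[G]=\bigoplus_{i\in\mathbb Z}S\phi_j^i$. The leading and constant coefficients of $(z-1)^N$ are $\pm1$. Thus every element of $\mathbb Z[z,z^{-1}]$ is congruent modulo $(z-1)^N$ to a polynomial of degree less than $N$. Consequently

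$$M=\bigoplus_{j=1}^J\mathbb Z[G]\big/\mathbb Z[G](\phi_j-1)^N$$

is a finitely generated left $S$-module, and hence Noetherian.

Let $\mathbf 1=(1,\dots,1)\in M$. The increasing chain of submodules $\sum_{i=0}^qS\phi_1^i\mathbf 1$ becomes stationary. So there are $q\ge1$ and $s_0,\dots,s_{q-1}\in S$ such that $\phi_1^q-\sum_{i<q}s_i\phi_1^i$ annihilates $\mathbf 1$, which means that it lies in all $J$ left ideals. Multiply it on the left by $\phi_1^{-q}$. Apart from the term $1$, only group elements of negative degree occur. □

Fix a word representing each $\omega\in\Omega$. When the generators are interpreted as maps, $x\omega$ denotes the point obtained from $x$ by applying the letters of $\omega$ from left to right.

**Lemma 4.** *Let $f_1,\dots,f_J$ be relevant blocks, with $\rho$-charts $\kappa_j$ and sets $V_j$ from Lemma 2. Let $v_j\in\eta^2V_j$, and interpret $\phi_j$ as the map $x\mapsto\kappa_j^{-1}(\kappa_j(x)+v_j)$. Then $f=\sum_jf_j$ satisfies*

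$$f(x)=\sum_{\omega\in\Omega}b_\omega f(x\omega)+O(w^p)\qquad\text{for }\|x\|=O(\eta^2\rho).$$

**Proof.** We first show that two fixed words which agree in $G$ send $x$ to points at distance $O(\rho\eta^{2N})$.

Rescale so that $\rho=1$, and replace $v_j$ by $\tau v_j/\eta^2$ with a real parameter $\tau$. Any fixed word defines a smooth map $\Phi(\tau,x)$ on $|\tau|+\|x\|\le c$, with derivatives $O(1)$ and $\Phi(0,x)=x$. If $\Phi=\mathrm{id}+\tau^iA_1$ and $\Psi=\mathrm{id}+\tau A_2$ with smooth $A_1,A_2$, then composition in $x$ gives

$$\Phi\circ\Psi-\Psi\circ\Phi=\tau^i(A_1\circ\Psi-A_1)+\tau(A_2-A_2\circ\Phi)=O(\tau^{i+1}).$$

Moreover, the property of being $\mathrm{id}+O(\tau^i)$ is preserved by products and inverses. By induction, each fixed element of $F_i$ acts as $\mathrm{id}+O(\tau^i)$. Taking $i=N$ and $\tau=\eta^2$ proves the claim.

Blocks are Lipschitz continuous on the unit ball with constant $O(w^{-2})$. So exchanging two such words changes $f_j(x\omega)$ by $O(w^{-2}\eta^{2N})=O(w^p)$.

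By Lemma 3, the expression $f_j(x)-\sum_\omega b_\omega f_j(x\omega)$ is therefore, up to $O(w^p)$, a fixed linear combination of sums

$$\sum_{i=0}^N(-1)^{N-i}\binom Nif_j(y\phi_j^i),\qquad\|y\|=O(\eta^2\rho).$$

Each of these is an $N$-th difference of $f_j\circ\kappa_j^{-1}$ with step $v_j$. By (8) it is $O(\eta^{2N}\eta^{-N})=O(w^p)$. Summing over $j$ completes the proof. □

The next lemma is the reproducing formula.

**Lemma 5.** *For every $J$-tuple of relevant types there is a signed measure $\mu$ on $\{\|x\|\le r\}$, with total variation $O(1)$ and density $O(w^{-D}\eta^{-3d})$, such that*

$$f(0)=\int f\,d\mu+O(w^p)$$

*for every sum $f$ of $J$ blocks of these types.*

**Proof.** *Step 1: Construction.* Put $\rho_i=\rho_0(r/\rho_0)^{i/L}$ for $0\le i\le L$. Then $\rho_i\le\rho_{i+1}\le\rho_i/\eta$ and $\rho_L=r$. Let $\kappa_{ij}$ and $V_{ij}$ be given by Lemma 2 for the radius $\rho_i$ and the $j$-th type. Let $\mathbf v=(v_{ij})$ be uniformly distributed on the symmetric convex body $W=\prod_{i,j}\eta^2V_{ij}$.

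In round $0$, apply Lemma 4 at $x=0$ with the radius $\rho_0$ and the vectors $v_{0j}$. In round $i$, apply it with $\rho_i$ and the $v_{ij}$ at all points produced by round $i-1$. This is allowed, since these points have norm $O(\eta^2\rho_i)$. We obtain

$$f(0)=\sum_{\omega_0,\dots,\omega_L\in\Omega}b_{\omega_0}\cdots b_{\omega_L}\,f\big(Z_{\omega_0,\dots,\omega_L}(\mathbf v)\big)+O(w^p),$$

where the end points $Z_{\omega_0,\dots,\omega_L}(\mathbf v)$ have norm $O(\eta^2r)$. Let $\mu$ be the corresponding linear combination of their distributions. It remains to bound the density of one end point $Z$.

Since $\deg\omega_i\ne0$, some generator $\phi_{j(i)}$ has a nonzero exponent sum $n_i$ in $\omega_i$. Write $V_i=V_{i,j(i)}$ and $v_i=v_{i,j(i)}$.

For $\mathbf v\in3W$, we have $\kappa_{ij}'=I+O(\eta^2)$ at all points visited in round $i$. Hence each letter $\phi_j^{\pm1}$ has derivative $I+O(\eta^2)$ with respect to the point, and derivative $\pm I+O(\eta^2)$ with respect to its vector. The chain rule yields

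$$\frac{\partial Z}{\partial v_i}=n_iI+O(\eta^2)\qquad\text{on }3W.\tag{11}$$

*Step 2: Reduction to a volume bound.* In Step 3 we construct an orthonormal basis $z_1,\dots,z_d$, numbers $\beta_\nu>0$ and rounds $i(\nu)$ such that

$$\beta_\nu z_\nu\in V_{i(\nu)}\quad(\nu=1,\dots,d),\qquad\prod_{\nu=1}^d\beta_\nu\ge c\,\eta^dw^D.\tag{12}$$

Assume this for the moment. Let $T=\prod_\nu[-\eta^2\beta_\nu/d,\ \eta^2\beta_\nu/d]$. For $\tau\in T$, let $\Delta(\tau)$ be the shift of $\mathbf v$ which adds $\tau^{(\nu)}z_\nu$ to $v_{i(\nu)}$ for each $\nu$. By convexity, $\Delta(\tau)\in W$.

Fix $\mathbf v\in2W$. By (11), the Jacobian matrix of $\tau\mapsto Z(\mathbf v+\Delta(\tau))$ has columns $n_{i(\nu)}z_\nu+O(\eta^2)$. So this map is injective on the convex set $T$, and its Jacobian determinant has modulus at least $1/2$.

Since $W-\Delta(\tau)\subseteq2W$, every Borel set $A$ satisfies

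$$\mathbf P\{Z\in A\}\le\frac1{\lambda(W)\lambda(T)}\int_{2W}\int_T\mathbb 1_A\big(Z(\mathbf v+\Delta(\tau))\big)\,d\tau\,d\mathbf v\le\frac{\lambda(2W)}{\lambda(W)}\cdot\frac{2\lambda(A)}{\lambda(T)}.$$

The dimension of $W$ is $O(1)$, and $\lambda(T)\ge c\,\eta^{3d}w^D$. This is the required density bound.

*Step 3: Proof of (12).* The set $V_0$ is long. Let $i$ be the last round for which $V_i$ is long, and put $\rho=\rho_i$. Let $w_1,\dots,w_a$ and $P_1,\dots,P_a$ form the type belonging to $V_i$. Put $w_j=\infty$ and $P_j=0$ for $j>a$, and define

$$\alpha_\nu=\min\{\rho,\ w_{\lceil\nu/d^*\rceil}\}\qquad(\nu=1,\dots,d).$$

The common kernel of the matrices $P_j'(0)$ with $j<\lceil\nu/d^*\rceil$ has dimension at least $d-\nu+1$. Its vectors of length $c\,\alpha_\nu$ belong to $V_i$.

If $i<L$, then $V_{i+1}$ is thick. For $\nu\ge d^*$, its subspace $E$ also has dimension at least $d-\nu+1$. The vectors of $E$ of length $\eta w/\rho$ belong to $V_{i+1}$.

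Choose $z_d,z_{d-1},\dots,z_1$ in this order. Take $z_\nu$ orthogonal to the $d-\nu$ vectors already chosen, in whichever available subspace allows the greater length. Then $\prod_\nu\beta_\nu\ge c\,\eta^d\,\Pi$, where

$$\Pi=\prod_{\nu=1}^d\alpha_\nu\quad\text{if }i=L,\qquad\Pi=\prod_{\nu<d^*}\alpha_\nu\prod_{\nu\ge d^*}\max\{\alpha_\nu,w/\rho\}\quad\text{if }i<L.$$

We must show $\Pi\ge w^D$. If $i=L$, then $\rho=r$. If $i<L$, the existence of a thick set implies $r>\sqrt w$, and hence

$$\sqrt w\le\rho\le r,\qquad\rho^{e-1}\ge w^{(e-1)/2}\ge r^e.\tag{13}$$

If $w_1\ge\rho$, then $\Pi\ge\rho^d$. This is at least $w^D$ in both cases, because $r\ge w$ and $D\ge d/2$.

So let $w_1<\rho$ and put $t=w_1/w$. Let $b$ be the number of indices $\nu>d^*$ with $\alpha_\nu<\rho$. Each index $j\ge2$ supplies at most $d^*$ of these $\alpha_\nu$. By (6), whose factors are at least one, their product is at least

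$$w_1^{b/p}\,t^{-d^*}\ge w_1^{b\gamma}\,t^{-d^*}=r^b\,t^{b\gamma-d^*}.$$

Since $\alpha_1=\dots=\alpha_{d^*}=wt$, it follows that

$$\prod_{\nu=1}^d\alpha_\nu\ge w^D(\rho/r)^{e-b}\,t^{b\gamma}.\tag{14}$$

This settles the cases $i=L$ and $b=e$. Assume from now on that $i<L$ and $b<e$.

If $2b\le e-1$, then (13) gives

$$\Pi\ge w^{d^*-1}(w/\rho)^{b+1}\rho^{e-b}=w^{d^*+b}\rho^{e-1-2b}\ge w^{d^*+(e-1)/2}\ge w^D.$$

There remains the case $e/2\le b<e$, in which $e\ge2$. We claim that $\gamma\ge1/3$. For $e\ge3$ this follows from the definition of $\gamma$. For $e=2$ we have $b=1$, so $\alpha_{d^*+1}\ne\alpha_{d^*+2}$. This forces $d^*=1$, and (2) gives $p\le3$.

Put $\zeta=\min\{1,b\gamma\}$. Replacing $\alpha_{d^*}=wt$ in (14) by $\max\{wt,w/\rho\}$ yields

$$\frac{\Pi}{w^D}\ge(\rho/r)^{e-b}\,t^{b\gamma}\max\Big\{1,\frac1{\rho t}\Big\}\ge(\rho/r)^{e-b}\rho^{-\zeta}.$$

If $\zeta=1$, the right side is at least $\rho^{e-1}/r^e\ge1$. Otherwise, since $e-b\le b$, it is at least $(\rho^{1-\gamma}/r)^b$. This is at least one, because $\rho^{1-\gamma}\ge w^{(1-\gamma)/2}\ge w^\gamma$. So (12) holds. □

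To treat all functions with one design, we need a small family of sets which detects every large peak. We obtain it by Maurey's empirical method (cf. Pisier (1981)).

**Lemma 6.** *Let $\epsilon'>0$. There is a constant $c_3$ such that for all small $w$ there is a finite family $\mathcal A$ of Borel subsets of $B$ with the following properties.*

**a)** $\sum_{A\in\mathcal A}\exp\big(-w^{-D-\epsilon'}\lambda(A)\big)\le w$.

**b)** *If $u\in\mathcal H-\mathcal H$ and $\|u\|_{\infty,[0,1]^d}\ge c_3w^p$, then there is $A\in\mathcal A$ on which $u$ has constant sign and $|u|\ge\|u\|_{\infty,[0,1]^d}/c_3$.*

**Proof.** Choose $L\ge(3d+3)/\epsilon'$, and put

$$Q=w^{-D}\eta^{-3d},\qquad h=w^p,\qquad j^*=\lceil pdL\rceil+1.$$

Let $\Gamma=h\mathbb Z^d$. The *cell* of $y\in\Gamma$ is $y+[0,h)^d$. Let $u$ be as in b), with $c_3$ sufficiently large.

*Step 1: Localization.* Let $x_0\in\Gamma$ maximize $|u(x)|\,2^{-\operatorname{dist}(x,[0,1]^d)/r}$, where the distance is taken in the maximum norm. Put $M=|u(x_0)|$ and

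$$U_j=\{x\in\Gamma:\ \|x-x_0\|_\infty\le2jr\}.$$

Lipschitz continuity gives $M\ge\frac12\|u\|_{\infty,[0,1]^d}$. Since $u$ is bounded, the distance of $x_0$ from the cube is $O(r\log(1/w))$. So all cells of $U_{j^*}$ lie in $B$. The choice of $x_0$ implies $|u|\le4^{j^*}M$ on $U_{j^*}$. Also $|U_{j^*}|\le w^{-pd}$.

Apply Lemma 1 at $x_0$ with $\Lambda=\sqrt d\,(2j^*+1)$, and let $\theta\in\Theta$ be the resulting tuple. A translate of a block is a block with the same scales and translated polynomials. We may therefore apply Lemma 5 around each $x\in U_{j^*}$. Moving the mass of each cell to its grid point gives numbers $\pi(x,y)$, depending only on $x_0,\theta,x,y$, which vanish for $\|x-y\|_\infty>2r$. For some constant $c_4\ge1$ they satisfy

$$\sum_{y\in\Gamma}|\pi(x,y)|\le c_4,\qquad|\pi(x,y)|\le c_4Qh^d,\qquad\Big|u(x)-\sum_{y\in\Gamma}\pi(x,y)u(y)\Big|\le c_4w^p.\tag{15}$$

*Step 2: Choice of a level.* Put $t_j=M(8c_4)^{-j}$ and $S_j=\{x\in U_j:|u(x)|\ge t_j\}$. We have $|S_0|=1$ and $|S_{j^*}|<\eta^{-j^*}$. Hence there is $j<j^*$ with $|S_{j+1}|\le|S_j|/\eta$.

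By (15), for $c_3$ large, the function $\bar u(x)=\sum_{y\in S_{j+1}}\pi(x,y)u(y)$ satisfies

$$|u-\bar u|\le t_j/8+c_4w^p\le t_j/6\qquad\text{on }U_j.$$

Put $\nu=|S_{j+1}|Qh^d$. Then $\bar u=O(M\nu)$, and evaluation at a point of $S_j$ shows $\nu\ge c$.

*Step 3: Sparse approximation.* Let $\Sigma=\sum_{y\in S_{j+1}}|u(y)|$, and let $Y$ take the value $y\in S_{j+1}$ with probability $|u(y)|/\Sigma$. For $x\in U_j$, consider the random variable $\Sigma\,\pi(x,Y)\operatorname{sign}u(Y)$. Its mean is $\bar u(x)$. By (15) it is bounded by $O(M\nu)$ and has first absolute moment $O(M)$, so its variance is $O(M^2\nu)$.

Average $q=\lceil\nu/\eta\rceil\le2\nu/\eta$ independent copies. By Bernstein's inequality, the average deviates from $\bar u(x)$ by more than $t_j/6$ with probability at most $2\exp(-c/\eta)$. A union bound over $U_j$ yields points $y_1,\dots,y_q\in U_{j^*}$ and signs $\sigma_1,\dots,\sigma_q$ such that

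$$\tilde u(x)=\frac\Sigma q\sum_{i=1}^q\sigma_i\,\pi(x,y_i)$$

satisfies $|\tilde u-u|\le t_j/3$ on $U_j$.

Suppose that $u$ is positive on at least half of $S_j$; otherwise reverse all signs. Let $A$ be the union of the cells of those $x\in U_j$ for which $\tilde u(x)\ge2t_j/3$. For $c_3$ large, Lipschitz continuity gives

$$u\ge t_j/4\ge\|u\|_{\infty,[0,1]^d}/c_3\qquad\text{on }A.$$

Moreover,

$$\lambda(A)\ge\frac{|S_j|h^d}2\ge\frac{\eta\nu}{2Q}\ge\frac{\eta^2q}{4Q}.\tag{16}$$

*Step 4: Counting.* Let $\mathcal A$ consist of all sets obtained in this way. Then b) holds, and $\mathcal A$ is finite because its members are unions of cells in $B$.

Each set is determined by $x_0$, $\theta$, $j$, the $y_i$, the $\sigma_i$, and one of the at most $|U_j|$ nonempty superlevel sets of $\sum_i\sigma_i\pi(\cdot,y_i)$ on $U_j$. So at most $w^{-c_5q}$ sets arise with a given $q$. Since $w^{-D-\epsilon'}\ge Q\eta^{-3}$, (16) bounds the sum in a) by

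$$\sum_{q\ge1}w^{-c_5q}\exp\Big(-\frac q{4\eta}\Big),$$

which is at most $w$ for small $w$. □

**Proof of Theorem 1.** Choose $\epsilon'>0$ with $p/(D+\epsilon')>p/D-\epsilon$, and define $w$ by $w^{-D-\epsilon'}=c_0n$. A set $A\subseteq B$ contains no design point with probability at most $\exp(-c_0n\lambda(A))$. By Lemma 6 a), with probability at least $1-w$ every $A\in\mathcal A$ contains a design point. On this event, Lemma 6 b) gives

$$\|u\|_{\infty,[0,1]^d}\le c_3\max\Big\{w^p,\ \max_{i:\,X_i\in B}|u(X_i)|\Big\}\qquad(u\in\mathcal H-\mathcal H),$$

which proves (4).

The minimum in (3) is at most $\delta_n$. For any $\delta>\delta_n$, choose $f\in\mathcal H$ with $\|f-m_n\|_{\infty,B}\le\delta$. Then $|f-m|\le2\delta$ at all design points in $B$. Apply (4) to $f$ and $m$, and let $\delta\downarrow\delta_n$. This proves (5). □

### 5.2 Proof of Theorem 2

The first construction below extends the two-dimensional lower bound of Juditsky, Lepski and Tsybakov (2009).

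**Lemma 7.** *Under the assumptions of Theorem 2, for all small $w$ there are at least $c\,w^{-D}$ functions in $\mathcal H$ whose supports are disjoint subsets of $[0,1]^d$. Each is bounded in modulus by $2^dw^p$ and is at least $w^p/2$ on a set of volume at least $c\,w^D$.*

**Proof.** Fix infinitely differentiable functions $\psi,\chi,\iota$ on $\mathbb R$, bounded together with each of their derivatives, such that:

- $0\le\psi\le1$, $\psi(0)=1$, and $\psi$ is supported in $(-1,1)$;
- $\chi$ is nondecreasing, $\chi(t)=t$ on $[-1,1]$, and $|\chi|\le\sqrt2$;
- $\iota(t)=t$ on $[-2,2]$.

If $|h_j|\le2$, then $\sum_jh_j(x^{(j)})=\sum_j\iota(h_j(x^{(j)}))$ is a model of level one. Likewise, composition with $\iota$ raises the level of a model bounded by $2$ without changing the function.

The functions

$$g(y)=w^p\prod_{j=1}^{d^*}\psi(y^{(j)}/w),\qquad b(t)=w\,\psi(t/w^{1/p})$$

satisfy the bounds of Definition 2 b) with a constant independent of $w$. Hence $\mathcal H$ contains all translates of

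$$u_1(x)=\sum_{S\subseteq\{d^*+1,\dots,d\}}(-1)^{|S|}\,g\Big(\chi(x^{(1)})+\sum_{j\in S}b(x^{(j)}),\ \chi(x^{(2)}),\dots,\chi(x^{(d^*)})\Big)$$

and of

$$u_2(x)=g\Big(\chi(x^{(1)}),\dots,\chi(x^{(d^*-1)}),\ \sum_{j=d^*}^d\chi(x^{(j)})^2\Big).$$

If $b(x^{(j)})=0$ for some $j>d^*$, the terms of $u_1$ cancel in pairs. Thus $u_1$ is supported in a box with $d^*$ sides of length $2dw$ and $e$ sides of length $2w^{1/p}$. The function $u_2$ is supported in a box with $d^*-1$ sides of length $2w$ and $e+1$ sides of length $2\sqrt w$.

When its box is rescaled to $[-1,1]^d$, each of $u_1/w^p$ and $u_2/w^p$ becomes a continuous function which does not depend on $w$ and equals one at the origin. By (1), one of the two boxes has volume of order $w^D$. Disjoint translates of the corresponding function prove the lemma. □

**Proof of Theorem 2.** Take $w=c_6n^{-1/D}$, with $c_6$ so small that Lemma 7 provides at least $2n$ functions. Run the procedure with $m=0$. For one of these functions, say $u$, the procedure visits its support with probability at most $1/2$. With the same seed, the runs for $m=0$ and $m=u$ therefore have the same output with probability at least $1/2$.

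The two functions differ by at least $w^p/2$ in the supremum norm. If $c_2/n<c\,w^D$, their $\alpha$-quantiles also differ by at least $w^p/2$. In either problem, a common output has error at least $w^p/4$ for one of the two functions. So for one of them this error occurs with probability at least $1/4$. Choosing $c_2$ small proves both assertions. □

### 5.3 Proof of Theorem 3

**a)** We use a criterion based on local averages of the residuals, in the manner of Nemirovski (1985). Choose $\epsilon'>0$ with $p/(2p+D+\epsilon')>p/(2p+D)-\epsilon$. Define $w$ by $w^{-2p-D-\epsilon'}=c_0n/8$, and take $\mathcal A$ from Lemma 6.

Let $N_A$ be the number of design points in $A$. Let $\mathcal F_n\subseteq\mathcal H$ be a finite $w^p$-cover of $\mathcal H$ with respect to $\|\cdot\|_{\infty,B}$. With the convention $0/0=0$, put

$$m_n=\arg\min_{f\in\mathcal F_n}\ \max_{A\in\mathcal A}\ \frac{\big|\sum_{i:\,X_i\in A}(Y_i-f(X_i))\big|}{N_A}.$$

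By Chernoff's inequality, $N_A<c_0n\lambda(A)/2$ has probability at most $\exp(-c_0n\lambda(A)/8)$. Given the design, $|\sum_{i:X_i\in A}\xi_i|>w^pN_A$ has probability at most $2\exp(-w^{2p}N_A/2)$. By Lemma 6 a), with probability at least $1-3w$ neither event occurs for any $A\in\mathcal A$.

In that case the minimum of the criterion is at most $2w^p$. So the average of $m_n-m$ over the design points in any $A\in\mathcal A$ has modulus at most $3w^p$. Lemma 6 b) gives $\|m_n-m\|_{\infty,[0,1]^d}\le3c_3w^p$, which proves a).

**b)** Take $w=c_7n^{-1/(2p+D)}$ in Lemma 7. Under $m=0$, the expected number of design points in the support of one of the functions, say $u$, is $O(nw^D)$. By the chain rule, the Kullback–Leibler divergence between the distributions of the observations under $0$ and under $u$ is

$$\frac12\,\mathbf E_0\sum_{i=1}^nu(X_i)^2=O(nw^{2p+D}).$$

For small $c_7$ this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$. Hence, under one of the two functions, the error is at least $w^p/4$ with probability at least $1/4$. □

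## References

[1] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, **160**, pp. 93–104.

[2] Bauer, B., Heimrich, F., Kohler, M. and Krzyżak, A. (2016). On estimation of surrogate models for high-dimensional computer experiments. Preprint, Technische Universität Darmstadt.

[3] Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics*, **47**, pp. 2261–2285.

[4] Cohen, A., Daubechies, I., DeVore, R., Kerkyacharian, G. and Picard, D. (2012). Capturing ridge functions in high dimensions from point queries. *Constructive Approximation*, **35**, pp. 225–243.

[5] Doerr, B. and Mayer, S. (2019). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.

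[6] Enss, G., Kohler, M., Krzyżak, A. and Platz, R. (2016). Nonparametric quantile estimation based on surrogate models. *IEEE Transactions on Information Theory*, **62**, pp. 5727–5739.

[7] Grohs, P. and Voigtlaender, F. (2024). Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. *Foundations of Computational Mathematics*, **24**, pp. 1085–1143.

[8] Hall, P. (1954). Finiteness conditions for soluble groups. *Proceedings of the London Mathematical Society (3)*, **4**, pp. 419–436.

[9] Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics*, **37**, pp. 1360–1404.

[10] Kohler, M. (2014). Optimal global rates of convergence for noiseless regression estimation problems with adaptively chosen design. *Journal of Multivariate Analysis*, **132**, pp. 197–208.

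[11] Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics and Probability Letters*, **83**, pp. 1871–1879.

[12] Kohler, M. and Krzyżak, A. (2016). Estimation of extreme quantiles in a simulation model. Preprint, Technische Universität Darmstadt.

[13] Kohler, M. and Krzyżak, A. (2017). Nonparametric regression based on hierarchical interaction models. *IEEE Transactions on Information Theory*, **63**, pp. 1620–1630.

[14] Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, **49**, pp. 2231–2249.

[15] Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences*, **23**, pp. 1–11.

[16] Pinkus, A. (2015). *Ridge Functions.* Cambridge University Press, Cambridge.

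[17] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique.

[18] Resco, R., Small, L. W. and Stafford, J. T. (1982). Krull and global dimensions of semiprime Noetherian PI-rings. *Transactions of the American Mathematical Society*, **274**, pp. 285–295.

[19] Rothschild, L. P. and Stein, E. M. (1976). Hypoelliptic differential operators and nilpotent groups. *Acta Mathematica*, **137**, pp. 247–320.

[20] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, **48**, pp. 1875–1897.
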